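# Order-Optimal Tracking of a Slowly Drifting Quasi-Concave Extremum by an Acceleration-Limited Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a single agent that measures signal intensity can follow the maximum of a rigidly drifting field in $\mathbb R^m$, $m\ge2$. The drift speed is at most $\epsilon$, the noise is at most $\sigma$, and the agent's acceleration is at most $A$. Its top speed is assumed to be a sufficiently large multiple of $\epsilon$. The field is continuous and semistrictly quasi-concave, with one peak and bounded superlevel sets, and it is concave if $\sigma>0$. Without noise, the worst-case error is governed by the diameter of the smallest superlevel set containing a flat $(m-1)$-dimensional disc of radius of order $\epsilon^2/A$. One scheme, which is told nothing about the shape of the field, attains this accuracy within a constant multiple of the time needed to fly straight to the source. If the shape inside that set is unknown, no deterministic scheme improves on this by more than constant factors in the error and in $\epsilon$. For a quadratic field with curvatures $\lambda_1\ge\dots\ge\lambda_m$, the optimal ultimate distance to the source is of order $\sqrt{\lambda_2/\lambda_m}\,\epsilon^2/A+\sqrt{\sigma/\lambda_m}$, whether or not the Hessian is known. The constants depend only on $m$, but they are large.

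## I. INTRODUCTION

Locating a signal source with a mobile sensor is a basic task in environmental monitoring, search and target tracking. When the source moves unpredictably, past measurements go stale, and the central question is how much accuracy is lost. For distance measurements, [2] gives an adaptive estimator whose error under persistent excitation is bounded in proportion to the drift speed $\epsilon$. Pursuit and circumnavigation laws are built on this estimator in [3], [4], and a range-only pursuit game is studied in [5].

In [1], Demircioglu, Fadakar and Fidan replace distance by the intensity of a quadratic field with unknown Hessian. They identify the Hessian together with the extremum, with the aim of localizing the source faster and more accurately. For an agent with bounded speed and acceleration, they bound the error under drift by $K\epsilon$. This raises two questions. How fast and how accurate can such an agent be? And which features of the Hessian matter?

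Newton-based extremum seeking [6], [7] makes the convergence rate independent of the Hessian of a static map. In [8], a velocity-controlled planar robot is kept near the maximizer of a smooth dynamic field, under tuning conditions that depend on the field. In [9], bias in tracking a moving extremum is removed by time-varying gains and frequencies, with no prescribed acceleration limit. Tracking guarantees are also available for formations [10], nonholonomic vehicles [11] and direct search methods [12]. Several of these works allow vehicle models or field deformations that we do not treat. To our knowledge, none determines the best accuracy possible under an acceleration limit.

In this paper we answer both questions for slow rigid drift. The contribution has three parts.

1. We give one scheme that tracks every field in a broad quasi-concave class, restricted to concave fields when there is noise. It needs no smoothness or conditioning bound, and it acquires the source in order-optimal time (Theorem 1).
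2. Its error is described by a geometric quantity of the field. Up to constant factors in the error and in $\epsilon$, the same quantity is a lower bound for deterministic schemes that do not know the top of the field (Theorem 2).
3. For quadratic fields, the optimal worst-case distance from agent to source is of order
$$\sqrt{\frac{\lambda_2}{\lambda_m}}\;\frac{\epsilon^2}{A}+\sqrt{\frac{\sigma}{\lambda_m}},\tag{1}$$
even among deterministic schemes that know the field exactly (Theorem 3). Along a bounded trajectory fixed in advance, the error is at least linear in $\epsilon$ (Theorem 4).

Thus feedback turns a linear drift error into a quadratic one. The largest curvature does not affect the order of the error, and knowing the Hessian is worth at most a constant factor. The second curvature appears because a sweeping path cannot miss a wide flat disc, however thin, whereas a needle can dodge it.

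We use several classical ideas: unimodal search [13] and its nested form [14], geometrically growing search radii [15], and the sidestepping evader of Isaacs' isotropic rocket game [16], where the length $\epsilon^2/A$ already appears. The main new step is Lemma 4. It shows that a recursive search with unreliable positions loses resolution at no more than $2m$ of its levels, however deep the recursion.

Section II defines the problem and Section III constructs the scheme. Section IV proves convergence and the lower bounds. Examples are given in Section V, and Section VI concludes.

## II. THE DRIFTING EXTREMUM LOCALIZATION PROBLEM

Let $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The letter $C$ denotes positive constants that depend only on $m$.

An agent at $y(t)\in\mathbb R^m$ senses a source at $x(t)\in\mathbb R^m$ through the reading
$$F(t)=f(z(t))+n(t),\qquad z=y-x,\tag{2}$$
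where $f$ is the profile of the field and $n$ is noise.

**Assumption 1.** The source trajectory $x$ is $\epsilon$-Lipschitz, with $\epsilon>0$. The noise is continuous and $|n|\le\sigma$. The agent starts at rest, $\|\dot y\|\le V$, and $\dot y$ is $A$-Lipschitz.

**Assumption 2.** The profile $f:\mathbb R^m\to\mathbb R$ is continuous, its unique maximizer is $0$, and $\{f\ge f(a)\}$ is bounded for every $a$. For all $a,b\in\mathbb R^m$, $v\in\mathbb R$ and $0<s\le1$,
$$f(a)>v,\ \ f(b)\ge v\quad\Longrightarrow\quad f(sa+(1-s)b)>v.\tag{3}$$
If $\sigma>0$, then $f$ is also concave.

Condition (3) is semistrict quasi-concavity: the superlevel sets are convex and there are no plateaus. It holds for concave functions and their strictly increasing transforms. The field considered in [1] is
$$f(z)=c_1-\tfrac12z^THz,\tag{4}$$
where $H$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$.

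A *scheme* is a deterministic causal rule that produces $y$ and an estimate $\hat x$ from the readings, such that the closed loop has exactly one solution on each interval $[0,t]$. It may use $m,\epsilon,\sigma,V,A$ and the agent's own position.

*Problem 1:* Find the smallest worst-case values of $\limsup_{t\to\infty}\|\hat x-x\|$ and $\limsup_{t\to\infty}\|y-x\|$, and design a scheme that attains them without knowing $f$.

The natural length and time scales are
$$\ell=\epsilon^2/A,\qquad T(r)=r/V+\sqrt{r/A}.$$
A straight rest-to-rest flight of length $r$ takes at most $2T(r)$. Starting from rest, halving a distance $r$ to a stationary source takes at least $T(r)/4$.

A *$\rho$-disc* is a closed Euclidean ball of radius $\rho>0$ in an affine hyperplane. Define
$$\tau(\rho)=\max_{\rho\text{-discs }D}\ \min_Df,\qquad R_f(\rho,\sigma)=\operatorname{diam}\{f\ge\tau(\rho)-\sigma\}.\tag{5}$$
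The maximum exists by compactness, and $\tau(\rho)<f(0)$. The function $R_f$ is nondecreasing in both arguments and is at least $2\rho$. If $f$ is concave and $L\ge1$, then $f(z)\ge\tau(\rho)-L\sigma$ implies $f(z/L)\ge\tau(\rho)-\sigma$. Hence, under Assumption 2,
$$R_f(\rho,L\sigma)\le L\,R_f(\rho,\sigma).\tag{6}$$

## III. THE PROPOSED MULTISCALE SEARCH AND LOCALIZATION SCHEME

Because of the drift, the agent cannot return to a previous point of the field. After a long flight, its position error may far exceed the width of the superlevel set it is looking for. We therefore replace each point evaluation by an entire search at a smaller scale.

### A. The Recursive Search

Set
$$\alpha=2^{-m},\quad\gamma=\frac\alpha8,\quad\theta=\Big(\frac{\alpha^2}2\Big)^m,\quad N=(2J)^m,\quad Q=\frac\gamma2\Big(\frac32\Big)^{J-1},$$
where the integer $J=J(m)$ is large enough that
$$Q\ge\max\{10/(\alpha^2\gamma),\ 4N^2\}.\tag{7}$$

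We first define routines $\mathcal N_j$ that query points $u\in[-1,1]^m$ and receive real values. The routine $\mathcal N_j$ acts on a *slice*, in which $u_{j+1},\dots,u_m$ are fixed. The routine $\mathcal N_0$ queries the single point of its slice. For $j\ge1$, $\mathcal N_j$ starts with $I=[-1,1]$ and repeats the following $J$ times.

- Let $a<b$ trisect $I$. Run $\mathcal N_{j-1}$ with $u_j=a$, and then with $u_j=b$.
- If the best value of the first run is at least that of the second, delete the right third of $I$. Otherwise delete the left third.

Thus $\mathcal N_m$ makes $N$ queries $u^1,\dots,u^N$.

**Lemma 1.** Let the returned values $v_1,\dots,v_N$ be arbitrary. For every $\xi\in[-1,1]^m$ there are an index $i$ and a point $q\in\operatorname{conv}\{u^l:v_l\ge v_i\}$ such that
$$|\alpha\xi+(1-\alpha)q-u^i|\le\gamma/Q.$$

*Proof:* We prove the statement by induction for a run of $\mathcal N_j$ and $\xi$ in its slice, with weight $2^{-j}$ in place of $\alpha$. The error vector then vanishes beyond coordinate $j$. Any larger weight suffices, since averaging with $u^i$ lowers the weight and shrinks the error. The case $j=0$ is trivial.

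Suppose $\xi_j\in I$ at the start of the last repetition, when $I$ has length $\gamma/Q$. Replace $\xi_j$ by the point $a$ of that repetition and apply the inductive hypothesis. Restoring $\xi_j$ adds an error of at most $\gamma/Q$, in coordinate $j$ only.

Otherwise $\xi_j$ was deleted in some repetition, say with $a<b\le\xi_j$. The best query $u^*$ at $a$ has a value at least as large as every query at $b$. Put $\beta=(b-a)/(\xi_j-a)\ge1/2$. Then $\beta\xi+(1-\beta)u^*$ lies in the slice $u_j=b$. The inductive hypothesis for this point gives the claim with weight $2^{1-j}\beta\ge2^{-j}$. ∎

Let $\Lambda=\Lambda(m)$ be a large constant and suppose $V\ge\Lambda\epsilon$. For $r\ge\Lambda^2\ell$,
$$\epsilon T(r)\le2r/\Lambda.\tag{8}$$
Hence, during a maneuver of duration $CT(r)$, the source moves by as small a fraction of $r$ as we wish. We use this a fixed number of times, always with $C$ independent of $\Lambda$, and choose $\Lambda$ to meet all these requirements.

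Given a *base radius* $r_0\ge\Lambda^2\ell$, put $r_k=Q^kr_0$ and define the *mesh* $g=\gamma r_0/(8m)$. A *search* of level $k$ has radius $r_k$, and starts and ends at rest at its center $p$. It returns a *value*, and a *witness time* at which the reading was at least that value. All flights are straight and rest-to-rest.

*Level 0 (a scan).* For each axis $i$, the agent traverses a family of segments parallel to that axis. Relative to $p$, the $i$th coordinate runs over $[-r_0-4mg,\ r_0+4mg]$. The remaining coordinates range over $g\mathbb Z^{m-1}\cap[-r_0,r_0]^{m-1}$. A *bundle* is a set of $2^{m-1}$ parallel segments through the corners of one grid cell. The value is
$$\max_{\text{bundles}}\ \ \min_{\text{segments of the bundle}}\ \ \max_{\text{times on the segment}}F(t).$$
The witness time is the first time at which the scan's largest reading occurs.

*Level $k\ge1$.* The agent runs $\mathcal N_m$. It answers a query $u$ with the value of a level $k-1$ search centered at $p+r_ku$, called a *child*. It returns the value and witness time of a child of largest value.

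For a search $\nu$ of level $k$, let $v_\nu$ be its value. Let $a_\nu$ and $w_\nu$ be the relative positions $z$ at its starting time and witness time, and put
$$B_\nu=\{\xi:|\xi-a_\nu|\le r_k\}.$$
Note that $f(w_\nu)\ge v_\nu-\sigma$.

**Lemma 2.** A search $\nu$ of level $k$ lasts at most $CT(r_k)$. During it, the source moves at most $g/4$ if $k=0$, and at most $\gamma r_{k-1}$ if $k\ge1$. Throughout the search, $|z-a_\nu|\le(1+\gamma)r_k$.

*Proof:* Let $T_k$ be the longest possible duration. A scan has at most $C$ flights, each of length at most $Cr_0$, so $T_0\le CT(r_0)$. Also $T_k\le NT_{k-1}+CT(r_k)$. By (7), $T(r_{k-1})\le T(r_k)/(2N)$, so induction gives $T_k\le CT(r_k)$ uniformly in $k$. The drift bounds follow from (8).

Finally, $|y-p|\le(1+\gamma/2)r_0$ for $k=0$, and $|y-p|\le r_k+2r_{k-1}$ for $k\ge1$. Adding the drift and using (7) gives the last claim. ∎

**Lemma 3.** Let $\mu$ be a scan.

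(i) The set $\{f\ge v_\mu-\sigma\}$ contains a disc of radius $g/(4m)$ that lies in the convex hull of the points $z(t)$ visited during the scan.

(ii) If a disc $D$ of radius at least $2mg$ has its center in $B_\mu$, then $v_\mu\ge\min_Df-\sigma$.

*Proof:* (i) Each segment of a best bundle yields a visited point with $f\ge v_\mu-\sigma$. Let $K$ be the convex hull of these points, and project along the direction of the bundle. The projected points are within distance $g/4$ of the corners of a cube of side $g$. Comparing support functions shows that the projection of $K$ contains a ball of radius $g/4$.

This ball contains a regular $(m-1)$-simplex of inradius at least $g/(4m)$. Lift its vertices to $K$. The projection is a 1-Lipschitz bijection on the hyperplane they span, so the lifted simplex contains the required disc.

(ii) Let $\xi$ be the center of $D$ and $\omega$ its normal. Choose $i$ with $|\omega_i|$ largest, and take a bundle in direction $i$ whose cell contains the projection of $\xi-a_\mu$. Along each of its segments, $|z_j-\xi_j|\le2g$ for $j\ne i$, while $z_i-\xi_i$ passes between a value below $-2mg$ and a value above $2mg$.

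Hence $\omega^T(z-\xi)$ vanishes at some time. At that time $|z_i-\xi_i|\le2(m-1)g$, so $\|z-\xi\|\le2mg$ and $z\in D$. Every segment of the bundle therefore has a reading of at least $\min_Df-\sigma$. ∎

### B. A Guarantee Independent of the Depth

Applying Lemma 1 at every level would shrink a target disc by the factor $\alpha^k$. The next lemma replaces this factor by the constant $\theta$.

Fix a search, called the root, and consider it together with all its descendants. For each such search $\nu$, let
$$K_\nu=\operatorname{conv}\{w_{\nu'}:v_{\nu'}\ge v_\nu\}.$$
By quasi-concavity, $f\ge v_\nu-\sigma$ on $K_\nu$.

**Lemma 4.** For every $\xi_0\in B_{\rm root}$ there are a scan $\mu$, a weight $s\in[\theta,1]$ and a point $q\in K_\mu$ such that $s\xi_0+(1-s)q\in B_\mu$.

*Proof:* Put
$$P_\nu(s)=\{s'\xi_0+(1-s')q:\ s\le s'\le1,\ q\in K_\nu\}.$$
If $\mu$ is a child of $\nu$, then $v_\mu\le v_\nu$ and so $K_\nu\subset K_\mu$. Therefore
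$$\beta P_\nu(s)+(1-\beta)K_\mu\subset P_\mu(\beta s),\qquad0<\beta\le1.\tag{9}$$

*Step 1: one level.* Let $\nu$ have level $k\ge1$, and let $\xi\in B_\nu$. We claim that there are a child $\mu$ and a point $q\in K_\mu$ such that $\xi'=\alpha\xi+(1-\alpha)q$ satisfies
$$|\xi'-a_\mu|\le(1-\gamma)r_{k-1},\qquad|q-\xi|\le3r_k.\tag{10}$$

Index the children by their queries and put $b_l=a_\nu+r_ku^l$. By Lemma 2,
$$|a_l-b_l|\le\gamma r_{k-1},\qquad|w_l-b_l|\le(1+2\gamma)r_{k-1}.$$
Apply Lemma 1 to $(\xi-a_\nu)/r_k$. It gives a child $\mu$ and convex weights $\pi_l$, supported where $v_l\ge v_\mu$, with
$$\Big|\alpha\xi+(1-\alpha)\sum_l\pi_lb_l-b_\mu\Big|\le\gamma r_{k-1}.$$
Take $q=\sum_l\pi_lw_l$. Since $\alpha=8\gamma$,
$$|\xi'-a_\mu|\le\big[2\gamma+(1-\alpha)(1+2\gamma)\big]r_{k-1}\le(1-\gamma)r_{k-1}.$$
Lemma 2 also gives $|q-a_\nu|\le(1+\gamma)r_k$, which completes (10).

*Step 2: descent.* Write $s_j=(\alpha^2/2)^j$, so that $s_m=\theta$. For a subspace $E$, write $E[L]=\{e\in E:|e|\le L\}$. Call a search $\nu$ of level $k$ *$j$-good* if
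$$\xi+E[5r_k]\subset P_\nu(s_j)$$
for some $\xi\in B_\nu$ and some $j$-dimensional subspace $E$. The root is $0$-good, and a $j$-good scan proves the lemma.

Let $\nu$ be $j$-good with $k\ge1$, and take $\mu,q,\xi'$ from Step 1.

*Case A: some $e\in E$ satisfies $|\xi'-\xi-e|\le\gamma r_{k-1}$.* By (10), $\xi+e\in B_\mu$ and $|e|\le4r_k$. Since $5r_{k-1}\le r_k$,
$$\xi+e+E[5r_{k-1}]\subset\xi+E[5r_k]\subset P_\mu(s_j).$$
Thus $\mu$ is $j$-good, with no loss of weight.

*Case B: there is no such $e$.* Then $j<m$, and the maximum-norm distance from $\xi-q$ to $E$ exceeds $\gamma r_{k-1}$. Put $E'=E+\mathbb R(\xi-q)$.

Let $u=\beta(\xi-q)+e$, with $e\in E$ and $|u|\le\alpha\gamma r_{k-1}/2$. The distance bound gives $|\beta|\le\alpha/2$, and then (10) gives $|e|\le2\alpha r_k$. We have
$$\xi'+u=(\alpha+\beta)\Big(\xi+\frac e{\alpha+\beta}\Big)+(1-\alpha-\beta)q,$$
where $\alpha/2\le\alpha+\beta\le1$ and $|e|/(\alpha+\beta)\le4r_k$. By (9),
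$$\xi'+E'[\alpha\gamma r_{k-1}/2]\subset P_\mu(\alpha s_j/2).\tag{11}$$

If $\mu$ is a scan, the point $\xi'$ proves the lemma, since $\alpha s_j/2\ge\theta$. Otherwise apply Step 1 to $\mu$ and $\xi'$. This gives a child $\mu'$ of $\mu$ and a point $\xi''=\alpha\xi'+(1-\alpha)q'\in B_{\mu'}$ with $q'\in K_{\mu'}$. By (9) and (11),
$$\xi''+E'[\alpha^2\gamma r_{k-1}/2]\subset P_{\mu'}(s_{j+1}).$$
By (7), $\alpha^2\gamma r_{k-1}/2\ge5r_{k-2}$. So $\mu'$ is $(j+1)$-good.

The level decreases in both cases, so the descent ends at a scan. ∎

**Lemma 5.** Let $\nu$ be a search of radius $r$, and put $\kappa=2\sigma/\theta$.

(i) The set $\{f\ge v_\nu-\sigma\}$ contains a disc of radius $g/(4m)$ whose center $\xi$ satisfies $|\xi-a_\nu|\le(1+\gamma)r$.

(ii) If a disc $D$ of radius at least $2mg/\theta$ has its center in $B_\nu$, then $v_\nu\ge\min_Df-\kappa$.

*Proof:* Part (i) follows from Lemma 2 and from Lemma 3(i) applied to a scan of largest value.

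For (ii), apply Lemma 4 to the center of $D$. The disc $D'=sD+(1-s)q$ has radius at least $2mg$ and is centered in $B_\mu$. By Lemma 3(ii),
$$v_\mu\ge\min_{D'}f-\sigma.\tag{12}$$
Recall that $f(q)\ge v_\mu-\sigma$. If $\sigma=0$ and $\min_Df>v_\mu$, then (3) gives $f>v_\mu$ on the compact set $D'$, contradicting (12). If $\sigma>0$, concavity and (12) give
$$v_\mu\ge s\min_Df+(1-s)v_\mu-2\sigma.$$
In either case $v_\nu\ge v_\mu\ge\min_Df-\kappa$. ∎

### C. The Localization Scheme

We use two base radii. *Fine* searches have base radius $r_{\rm f}=\Lambda^2\ell$ and mesh $g_{\rm f}$. *Coarse* searches have base radius $r_{\rm c}=Q^{k_0}r_{\rm f}$ and mesh $g_{\rm c}$, where $k_0$ is the least integer with $Q^{k_0}\ge16m^2/\theta$. Put $\rho_{\rm f}=2mg_{\rm f}/\theta$ and $\rho_{\rm c}=2mg_{\rm c}/\theta$. Then
$$2\rho_{\rm f}\le g_{\rm c}/(4m)\le r_{\rm c}\le\rho_{\rm c}\le C\ell.\tag{13}$$
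By Lemma 5, a coarse search certifies a signal level that fine searches can always find again.

*Calibration.* For $r=r_{\rm c},Qr_{\rm c},Q^2r_{\rm c},\dots$, carry out the following stage.

1. Run a coarse search of radius $r$ centered at $y(0)$, and let $v$ be its value.
2. Run a fine search of radius $r$ centered at each point $y(0)+ru$ with $u\in\mathbb Z^m$ and $|u|=4$.
3. If every value in step 2 is less than $v-\sigma-\kappa$, run a coarse search of radius $Qr$ centered at $y(0)$. With $v'$ its value, set $v^*=\max\{v,v'\}-\sigma-\kappa$ and end the calibration.

*Tracking.* Repeat the following round forever. Run fine searches of radii $r_{\rm f},Qr_{\rm f},\dots$, all centered at the round's starting point, until one has value at least $v^*$. Then fly to the position that the agent occupied at the witness time of that search.

The estimate is $\hat x=y$. When $\sigma=0$, the scheme uses the readings only through comparisons.

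## IV. CONVERGENCE AND OPTIMALITY

### A. Convergence Under Drift

**Theorem 1.** There is a constant $C_0=C_0(m)$ with the following property. If Assumptions 1 and 2 hold and $V\ge C_0\epsilon$, then the scheme of Section III achieves
$$\|y(t)-x(t)\|\le C_0\,R_f(C_0\ell,\sigma)\qquad\text{for all }t\ge C_0\,T(\|y(0)-x(0)\|).$$

*Proof:* Put $d=\|z(0)\|$ and
$$S=\{f\ge\tau(\rho_{\rm c})-2\kappa-2\sigma\},\qquad R=\operatorname{diam}S.$$
By (6) and (13), $r_{\rm c}\le R\le CR_f(C\ell,\sigma)$. Since $0\in S$, every point of $S$ has norm at most $R$. Let $D^*\subset S$ be a $\rho_{\rm c}$-disc attaining $\tau(\rho_{\rm c})$, and let $\xi^*$ be its center.

*Calibration ends.* The total time up to the end of step 2 of the stage with radius $r$ is at most $CT(r)$. By (8), the source moves at most $r/4$ in that time.

Suppose $r\ge2(d+R)$. Then $\xi^*$ lies in the box of the search in step 1, so $v\ge\tau(\rho_{\rm c})-\kappa$. A search in step 2 with value at least $v-\sigma-\kappa$ would then have its witness $w$ in $S$. This is impossible, because
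$$|w-z(0)|\ge4r-r/4-(1+\gamma)r>d+R.$$
So calibration ends with $r\le2Q(d+R)$. It lasts at most $CT(d+R)$, and $\|z\|\le C(d+R)$ throughout.

*The threshold is correct.* We claim that
$$\tau(\rho_{\rm c})-2\kappa-\sigma\le v^*\le\tau(\rho_{\rm f})-\kappa.\tag{14}$$
By Lemma 5(i) and (13), every coarse value is at most $\tau(\rho_{\rm f})+\sigma$. This gives the upper bound.

For the lower bound, consider the last stage. There is nothing to prove if $v-\sigma\ge\tau(\rho_{\rm c})$. Otherwise the convex set $K=\{f\ge v-\sigma\}$ contains $D^*$. By Lemma 5(i), it also contains a $2\rho_{\rm f}$-disc whose center $\xi_1$ satisfies $|\xi_1-z(0)|<2r$.

Suppose $|\xi^*-z(0)|>4r$. Then some point $\xi$ of the segment $[\xi_1,\xi^*]$ has $|\xi-z(0)|=4r$. One endpoint has weight at least $1/2$ in $\xi$, so $K$ contains a $\rho_{\rm f}$-disc centered at $\xi$. Rounding the coordinates of $(\xi-z(0))/r$ gives a vector $u$ from step 2 with $|\xi-z(0)-ru|\le r/2$. Allowing for drift, $\xi$ lies in the box of the corresponding search. By Lemma 5(ii), that search has value at least $v-\sigma-\kappa$, contrary to the stopping rule.

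Hence $|\xi^*-z(0)|\le4r$, and $\xi^*$ lies in the box of the search in step 3. It follows that $v'\ge\tau(\rho_{\rm c})-\kappa$, which proves (14).

*The rounds contract.* Let $d_j$ be the value of $\|z\|$ at the start of round $j\ge0$. The searches of a round up to radius $r$, together with a final flight, take at most $CT(r)$. By (8), the source moves at most $r/(4Q)$ in that time.

A $\rho_{\rm f}$-disc attaining $\tau(\rho_{\rm f})$ lies in $S$. By Lemma 5(ii) and the upper bound in (14), any search of the round with radius $r\ge2(d_j+R)$ has value at least $v^*$. So the round ends with $r\le2Q(d_j+R)$. It lasts at most $CT(d_j+R)$, and $\|z\|\le C(d_j+R)$ throughout.

By the lower bound in (14), the final witness lies in $S$. Therefore
$$d_{j+1}\le R+\tfrac12(d_j+R),\qquad\text{and so}\qquad d_j\le3R+2^{-j}d_0.$$
Every round contains a scan, so the rounds cover all time after calibration.

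If $d\le R$, then $\|z\|\le CR$ at all times. If $d>R$, then $d_0\le Cd$. Calibration and the rounds with $2^{-j}d_0>R$ then take at most
$$CT(d)+C\sum_{j\ge0}T(2^{-j}d_0)\le CT(d),$$
and $\|z\|\le CR$ afterwards. ∎

### B. A Lower Bound for General Fields

The lower bounds in Theorems 2 and 3 hold for every $V$, however large. They rest on the following sidestepping maneuver.

**Lemma 6.** Fix a scheme, a profile, a two-dimensional subspace $\Pi$, and a history up to a time $t_0$ with $n(t_0)=0$. Put $h=\epsilon/(64A)$. The history can be continued with $n=0$ and source speed at most $\epsilon/2$ so that, for $t\ge t_0+h$, some Lipschitz function $\psi(t)\in\Pi$ satisfies
$$\psi^Tz=1,\qquad\|\psi\|\le512/\ell,\qquad\|\dot\psi\|\le C\epsilon/\ell^2\ \text{ a.e.}\tag{15}$$
In particular, the orthogonal projection of $z$ on $\Pi$ has norm at least $\ell/512$ at these times.

*Proof:* Put $t_k=t_0+2kh$ and $b=\epsilon h/4=\ell/256$. At time $t_k$, choose a unit vector $\eta_k\in\Pi$ orthogonal to $\dot y(t_k)$, and define
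$$\zeta_k(t)=\eta_k^T(x(t)-y(t_k)).$$
For $k\ge1$, choose the sign of $\eta_k$ so that $\zeta_{k-1}(t_k)\,\eta_{k-1}^T\eta_k\ge0$. Moving the source along $\eta_k$ then does not decrease $|\zeta_{k-1}|$.

If $|\zeta_k(t_k)|<b$, move the source with velocity $\epsilon\eta_k/2$ during $[t_k,t_k+h]$, a distance of $2b$. Keep it at rest at all other times. Then $|\zeta_k|\ge b$ on $W_k=[t_k+h,\ t_k+4h]$.

On $W_k$ the acceleration bound gives
$$|\eta_k^T(y-y(t_k))|\le8Ah^2=b/2,\qquad|\eta_k^T\dot y|\le\epsilon/16.$$
Hence $|\eta_k^Tz|\ge\ell/512$ and $|\eta_k^T\dot z|\le\epsilon$ there.

Consecutive intervals $W_k$ overlap in length $h$. Take a piecewise linear partition of unity $\chi_k$ on $[t_0+h,\infty)$, with $\chi_k$ supported in $W_k$ and slopes at most $1/h=64\epsilon/\ell$. Then
$$\psi=\sum_k\chi_k\,\frac{\eta_k}{\eta_k^Tz}$$
satisfies (15). ∎

Put $\rho_*=\ell/(2048m)$. For a given profile $f$, put $\tau_*=\tau(\rho_*)-\sigma$. Let $\mathcal F(f)$ be the family of profiles that satisfy Assumption 2 and have a translate $\tilde f$ with
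$$\min\{f,\tau_*\}\le\tilde f\le f.\tag{16}$$
Up to translation, these profiles differ from $f$ only above the level $\tau_*$.

**Theorem 2.** Let $f$ satisfy Assumption 2. For a scheme, let $\mathcal E$ be the supremum of $\limsup_{t\to\infty}\|\hat x-x\|$ over all profiles in $\mathcal F(f)$ and all source trajectories and noises allowed by Assumption 1. Every scheme has
$$\mathcal E\ge\tfrac12R_f(\rho_*,\sigma).$$
If $V\ge C_0\epsilon$, the scheme of Section III has $\mathcal E\le2C_0R_f(C_0\ell,\sigma)$.

*Proof:* For $\rho\ge\rho_*$, (16) gives $\tilde f\ge\tau(\rho)-\sigma$ on a $\rho$-disc that is optimal for $f$. Since $\tilde f\le f$,
$$R_{\tilde f}(\rho,\sigma)\le R_f(\rho,2\sigma)\le2R_f(\rho,\sigma).$$
Theorem 1 now gives the upper bound.

For the lower bound, the set $U=\{f>\tau(\rho_*)\}$ is open, bounded and convex. It contains $0$ and contains no $\rho_*$-disc. By John's theorem [17], $\overline U$ contains an ellipsoid whose dilation by $m$ about its center contains $\overline U$. The two shortest semi-axes of this ellipsoid are at most $\rho_*$, since otherwise its interior would contain a $\rho_*$-disc.

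Let $\Pi$ be the span of these two axes. Every point of $U$ has a projection on $\Pi$ of norm at most $2m\rho_*<\ell/512$. Run the scheme on the profile $f$ with the source of Lemma 6, started so far away that $z\notin U$ on $[0,h]$. Then $z(t)\notin U$ for all $t$.

Write $R=R_f(\rho_*,\sigma)$, and take any $p$ with $f(p)>\tau_*$. Define
$$\varphi_p(z)=\begin{cases}\tau_*+\delta/(1+\|z-p\|),&\sigma=0,\\[2pt] \tau_*+\delta\,(R-\|z-p\|),&\sigma>0,\end{cases}$$
where $\delta>0$ is small enough that $\varphi_p(p)<f(p)$.

We have $\varphi_p\ge\min\{f,\tau_*\}$. This is immediate unless $\sigma>0$ and $\|z-p\|>R$. In that case $f\le\tau_*$ at distance $R$ from $p$, and concavity along the ray from $p$ gives
$$f(z)\le\tau_*-\frac{f(p)-\tau_*}{R}\,(\|z-p\|-R)\le\varphi_p(z).$$

So $f_p=\min\{f,\varphi_p\}$ satisfies (16), and its unique maximizer is $p$. Taking a minimum preserves both (3) and concavity. Hence $f_p(\cdot+p)\in\mathcal F(f)$.

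Outside $U$ we have $0\le f-f_p\le\sigma$. The profile $f_p(\cdot+p)$, the source $x(t)+p$ and the noise $(f-f_p)(z(t))$ therefore reproduce the original readings. Thus $\hat x$ is the same for every $p$, and $\mathcal E\ge\frac12\operatorname{diam}\{f>\tau_*\}$. By (3) with $a=0$, the closure of this set is $\{f\ge\tau_*\}$, whose diameter is $R$. ∎

### C. Quadratic Fields

For quadratic fields, the distance between agent and source obeys the same law even when the profile is known exactly.

**Theorem 3.** Let $f$ be given by (4), and let $\mathcal E_H$ denote the quantity (1).

(i) If $V\ge C_0\epsilon$, the scheme of Section III, which uses neither $H$ nor $c_1$, achieves $\|y-x\|\le C\mathcal E_H$ for all $t\ge C_0T(\|y(0)-x(0)\|)$.

(ii) For every $V$ and every scheme, even one that uses $H$ and $c_1$, Assumption 1 allows a bounded source trajectory and a noise for which $\limsup_{t\to\infty}\|y-x\|\ge\mathcal E_H/C$.

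*Proof:* Use an orthonormal eigenbasis $e_1,\dots,e_m$ of $H$.

(i) The $\rho$-disc centered at $0$ and orthogonal to $e_1$ shows that $\tau(\rho)\ge c_1-\lambda_2\rho^2/2$. Hence
$$R_f(\rho,\sigma)\le2\sqrt{(\lambda_2\rho^2+2\sigma)/\lambda_m},$$
and Theorem 1 applies.

(ii) We treat the two terms of (1) separately. Let $\delta$ be a suitable constant multiple of one of them. We show that any history with $n(t_0)=0$ can be continued so that $\|z\|\ge\delta$ within time $C\delta/\epsilon$. One then returns the source to $x(t_0)$ and the noise to zero, waits one unit of time, and repeats. This gives a bounded source trajectory with $\limsup\|z\|\ge\delta$.

In both cases put $t_1=t_0+h$, $I=[t_1,\ t_1+8\delta/\epsilon]$, and
$$s(t)=\epsilon(t-t_1)/4\in[0,2\delta],\qquad\Delta=\lambda_m(2z_ms+s^2).$$

*The noise term.* Suppose $\sigma>0$ and take $\delta=\frac12\sqrt{\sigma/\lambda_m}$. Continue with the source at rest and $n=0$. We are done unless $\|z\|<\delta$ on $I$. In that case $|\Delta|/2\le4\lambda_m\delta^2=\sigma$. The source $x-se_m$ with noise $\Delta/2$ gives the same readings on $I$, and hence the same $y$. At the end of $I$, its distance from $y$ exceeds $\delta$.

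*The drift term.* Take $\delta=c_0\sqrt{\lambda_2/\lambda_m}\,\ell$, where $c_0\le1/512$ is a small constant. The constants $C$ in the estimates below do not depend on $c_0$. Continue as in Lemma 6, with $\Pi=\operatorname{span}\{e_1,e_2\}$. We are done if $\delta\le\ell/512$. So assume $\delta>\ell/512$, which forces $m\ge3$, and assume $\|z\|<\delta$ on $I$.

The interval $I$ has length at least $h$. Taylor's formula over a step of length $h/2$ inside $I$ gives $\|\dot y\|\le4\delta/h+\epsilon$. Thus $\|\dot z\|\le C\epsilon\delta/\ell$ on $I$. Since $\lambda_m\delta^2=c_0^2\lambda_2\ell^2$,
$$|\Delta|\le8c_0^2\lambda_2\ell^2,\qquad|\dot\Delta|\le Cc_0^2\lambda_2\ell\epsilon.$$

We hide $\Delta$ by a small displacement within $\Pi$. Put $G=\psi^TH^{-1}\psi$. The restriction of $H^{-1}$ to $\Pi$ has norm $1/\lambda_2$, so (15) gives
$$0<G\le\frac C{\lambda_2\ell^2},\qquad|\dot G|\le\frac{C\epsilon}{\lambda_2\ell^3}.$$
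For small $c_0$ we have $|G\Delta|\le1/2$. Then $\beta=\Delta/(1+\sqrt{1-G\Delta})$ satisfies
$$2\beta-G\beta^2=\Delta,\qquad|\beta|\le Cc_0^2\lambda_2\ell^2,\qquad|\dot\beta|\le Cc_0^2\lambda_2\ell\epsilon.$$

Define a second source trajectory on $I$ by
$$x'=x-se_m+\beta H^{-1}\psi.$$
It agrees with $x$ at $t_1$. Its speed is at most $\epsilon/2+\epsilon/4+Cc_0^2\epsilon$, which is at most $\epsilon$ for small $c_0$. Since $\psi^Tz=1$ and $\psi^Te_m=0$, the vector $z'=y-x'$ satisfies
$$z'^THz'=z^THz+\Delta-2\beta+G\beta^2=z^THz.$$
So $x'$ gives the same readings and the same $y$ as $x$. At the end of $I$, $z'_m=z_m+2\delta>\delta$. ∎

The quadratic dependence on $\epsilon$ requires the motion to react to the readings. Without such feedback, the linear order obtained in [1] cannot be improved by any estimator.

**Theorem 4.** Let $f$ be given by (4) and be known, and let $\sigma=0$ and $\epsilon\le V$. Let $y(\cdot)$ be fixed in advance, with $\|y\|\le M$ and $\|\dot y\|\le V$. For every estimator there is an $\epsilon$-Lipschitz source trajectory with $\|x\|\le3M$ and
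$$\limsup_{t\to\infty}\|\hat x-x\|\ge\frac{M\epsilon}{2V}.$$

*Proof:* As $O$ runs through the rotations of a fixed plane, the matrices $W=H^{-1/2}OH^{1/2}$ satisfy $W^THW=H$. They connect the identity $I_m$ to a matrix with eigenvalue $-1$. We can therefore choose $W$ and a unit vector $e$ with
$$\|I_m-W\|=\|(I_m-W)e\|=\epsilon/V.$$
For one of the points $x_0=\pm Me$, the triangle inequality gives $\limsup\|(I_m-W)(y-x_0)\|\ge M\epsilon/V$.

The trajectory $x'=x_0+(I_m-W)(y-x_0)$ is $\epsilon$-Lipschitz, and $\|x'\|\le3M$. Since $y-x'=W(y-x_0)$, it gives the same readings as the stationary source $x_0$. One of these two sources has the stated error. ∎

## V. EXAMPLES

In each scenario, $\sigma=0$ and $V\ge C_0\epsilon$.

*Scenario 1: planar fields.* For $m=2$, a $\rho$-disc is a segment of length $2\rho$. The convex set $\{f>\tau(\rho)\}$ contains no such segment, and its closure is $\{f\ge\tau(\rho)\}$. Hence $R_f(\rho,0)=2\rho$. By Theorem 1 and Lemma 6, the optimal ultimate distance is of order $\epsilon^2/A$ for every profile satisfying Assumption 2. The constants are absolute, however narrow, flat or nonsmooth the peak is.

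*Scenario 2: a sheet and a needle.* For $m=3$ and $L\ge1$, the matrices $H=\operatorname{diag}(L^2,1,1)$ and $H=\operatorname{diag}(L^2,L^2,1)$ have the same condition number. By Theorem 3, the optimal distances are of order $\epsilon^2/A$ and $L\epsilon^2/A$, respectively. So the condition number does not determine the accuracy, and the uniform bound of Scenario 1 fails in three dimensions.

*Scenario 3: an unknown decay law.* Let $f(z)=\Phi(z^THz)$, with $\Phi$ continuous and strictly decreasing. Gaussian profiles and regularized path-loss profiles have this form. The superlevel sets are those of (4), and equal readings for (4) give equal readings for $f$. The optimal distance is therefore again of order $\sqrt{\lambda_2/\lambda_m}\,\epsilon^2/A$, whether or not $\Phi$ and $H$ are known.

## VI. CONCLUSION

For slow rigid drift of the fields in Assumption 2, we have characterized the worst-case accuracy of deterministic intensity-based tracking, up to dimension-dependent factors in the error and in the drift speed. Without noise, it is set by the smallest superlevel set that contains a flat disc of radius of order $\epsilon^2/A$. A single scheme attains this accuracy in order-optimal time, and for quadratic fields the result takes the explicit form (1).

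The constants, including the required ratio $V/\epsilon$, are very large even for $m=2$. The scheme shows what is attainable, but it is not a practical design. It remains open whether moderate constants are possible, whether every speed $V>\epsilon$ suffices, and what the corresponding law is for fields that deform as they move.

## REFERENCES

[1] H. Demircioglu, I. Fadakar, and B. Fidan, "Adaptive Hessian estimation based extremum localization," arXiv:1811.04527, 2018.

[2] S. Dandach, B. Fidan, S. Dasgupta, and B. D. O. Anderson, "A continuous time linear adaptive source localization algorithm, robust to persistent drift," *Systems & Control Letters*, vol. 58, no. 1, pp. 7–16, 2009.

[3] B. Fidan, S. Dasgupta, and B. D. O. Anderson, "Adaptive range-measurement-based target pursuit," *Int. J. Adaptive Control and Signal Processing*, vol. 27, pp. 66–81, 2013.

[4] I. Shames, S. Dasgupta, B. Fidan, and B. D. O. Anderson, "Circumnavigation using distance measurements under slow drift," *IEEE Trans. Automatic Control*, vol. 57, no. 4, pp. 889–903, 2012.

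[5] S. D. Bopardikar, F. Bullo, and J. P. Hespanha, "A pursuit game with range-only measurements," in *Proc. IEEE Conference on Decision and Control*, 2008.

[6] A. Ghaffari, M. Krstic, and D. Nesic, "Multivariable Newton-based extremum seeking," *Automatica*, vol. 48, no. 8, pp. 1759–1767, 2012.

[7] V. Todorovski and M. Krstic, "Newton nonholonomic source seeking for distance-dependent maps," arXiv:2307.11923, 2023.

[8] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields," arXiv:1502.02224, 2015.

[9] C. T. Yilmaz, M. Diagne, and M. Krstic, "Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema," arXiv:2403.16294, 2024.

[10] E. Michael, C. Manzie, T. A. Wood, D. Zelazo, and I. Shames, "Gradient free cooperative seeking of a moving source," arXiv:2201.00446, 2022.

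[11] X. Yang, F. Dong, and B. Zhou, "Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking," arXiv:2612.38540, 2026.

[12] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979, 2026.

[13] J. Kiefer, "Sequential minimax search for a maximum," *Proc. American Mathematical Society*, vol. 4, pp. 502–506, 1953.

[14] N. Sugie, "An extension of Fibonaccian searching to multidimensional cases," *IEEE Trans. Automatic Control*, vol. 9, no. 1, 1964.

[15] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins, "Searching in the plane," *Information and Computation*, vol. 106, no. 2, pp. 234–252, 1993.

[16] R. Isaacs, *Differential Games*. Wiley, 1965.

[17] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948, pp. 187–204.
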